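\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,booktabs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\prox}{\textbf{prox}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\top}}
\allowdisplaybreaks[3]

\begin{document}
\title{Structural Drift as Deconfounding: Sparse Recovery by FedCanon on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedCanon is a composite federated learning algorithm whose clients never see the regularization term.
As a result, its fixed points generally miss the minimizers of the objective, and this structural drift has been treated as an error.
We ask which estimator FedCanon actually computes, and show that it can be better than the exact minimizer.
For least-squares losses, we prove that FedCanon converges for every number $K$ of local updates and every partition of the data.
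Its limit solves a non-symmetric monotone inclusion in which the \emph{pooled} design is whitened, even if each client holds a single sample.
We then let hidden differences between clients shift both features and labels.
If the feature shifts are spread over many coordinates, the bound on the resulting bias decays as $K^{-1/2}$, whatever their strength, down to the error of the Lasso on unconfounded data.
The support is recovered as well.
In a two-population example with $n$ samples and $d$ features, the order $K^{-1/2}$ is sharp, and $K\asymp n/\log d$ local updates are necessary and sufficient to detect coefficients of size $\sqrt{\log d/n}$.
The same example defeats every stationary point of the objective, for the $\ell_1$, MCP and SCAD penalties with any tuning, and it defeats FedCanon without its control variables.
\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Composite Optimization, Data Heterogeneity, Hidden Confounding, Support Recovery.
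\end{IEEEkeywords}

\section{Introduction}
In Federated Learning (FL), $N$ clients fit a shared model by alternating local updates with aggregation at a server \cite{fedavg}.
When the model should be sparse, the usual formulation is
\begin{equation}\label{eq:problem}
\min_{z\in\mathbb{R}^d}\ \phi(z)=f(z)+h(z),\quad f(z)=\frac1N\sum_{i=1}^N f_i(z),
\end{equation}
with local losses $f_i$ and a regularization term such as $h=\kappa\|\cdot\|_1$.
For this problem, Zhou et al.\ \cite{fedcanon} proposed FedCanon.
Each client takes $K$ gradient steps of size $\beta$, corrected by a control variable as in SCAFFOLD \cite{scaffold}, and the server applies one proximal mapping.
Since the local steps ignore $h$, they do not aim at a solution of \eqref{eq:problem}.
This effect is called \emph{structural drift} in \cite{fedcanon}.

Later work regards the drift as a defect and designs methods that solve \eqref{eq:problem} exactly \cite{fednmap,recfeddyn}.
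In sparse regression, however, \eqref{eq:problem} is only a means of estimating the true coefficients.
We therefore ask: \emph{which estimator does FedCanon compute, and can it be better than the solution of \eqref{eq:problem}?}
The question involves the following three problems.

\textbf{P1: An Unidentified Limit}.
For $L$-smooth losses, the analysis in \cite{fedcanon} requires $\beta KL$ to be below a small constant and gives convergence to a neighborhood.
Dai et al.\ \cite{recfeddyn} observe that server-only proximal steps can have non-optimal fixed points, and Bolouri \cite{bolouri} studies variable selection when locally thresholded fits are averaged.
For uncorrected local updates on quadratics, the limit minimizes a surrogate in which each client's Hessian is distorted separately \cite{charles,fedsplit}.
These works do not identify the limit of FedCanon, whose control variables couple the clients.

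\textbf{P2: Exact Solutions Are Biased by Heterogeneity}.
Clients often differ through unrecorded factors, such as site or ancestry, that shift both features and labels.
Pooling their losses then creates spurious associations.
Methods that are robust to heterogeneity in the optimization sense \cite{feddr,fednmap,recfeddyn} inherit this bias from the objective itself.

\textbf{P3: Known Remedies Use the Pooled Design}.
In centralized regression, one can shrink the large singular values of the design before running the Lasso.
Examples are LMM-Lasso \cite{lmm}, the Puffer transform \cite{puffer} and Lava \cite{lava}.
\'Cevid et al.\ \cite{cevid} discovered that such transforms remove dense hidden confounding, and Wang and Shah \cite{wangshah} extended this to weaker confounders and nonlinear links.
These are the closest statistical results to ours.
Their main theorems assume a lower bound on the strength of the confounders, and their estimators are defined on the pooled data, whose spectrum a small client cannot observe.

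\begin{table*}[t]
\centering
\caption{Comparison of Guarantees for Sparse Regression with Hidden Confounding. Strength Is the Smallest Squared Singular Value of the Loading Matrix.}\label{tab:compare}
\begin{tabular}{c|cccc}
\toprule
\textbf{Methods} & \textbf{Federated?} & \textbf{Required Strength} & \textbf{Error Bounds} & \textbf{Sign Recovery}\\
\midrule
Exact solvers of \eqref{eq:problem} \cite{feddr,fednmap,recfeddyn} & Yes & -- & $\ell_1$-inconsistent (Theorem \ref{thm:exact}) & Fails (Theorem \ref{thm:exact})\\
FedCanon as analyzed in \cite{fedcanon} & Yes & -- & Not studied & Not studied\\
Trim and Lava \cite[Theorem 1]{cevid} & No & $\Omega(d)$ & $\ell_1$ & Not given\\
Generalised Lava \cite[Theorem 2]{wangshah} & No & $\Omega(\max\{d(\log d/n)^{1/6},d^{5/6}\})$ & $\ell_1,\ell_2$ & Not given\\
\midrule
FedCanon in This Paper & Yes & None & $\ell_1,\ell_2,\ell_\infty$, explicit in $K$ & Yes\\
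\bottomrule
\end{tabular}
\end{table*}

\textbf{Contributions.}
We answer the question for least-squares losses, without modifying the algorithm.
\begin{itemize}
\item \textbf{The Limit of FedCanon.}
FedCanon converges for every $K$ and arbitrary client data (P1).
Its limit solves a monotone inclusion whose operator is comparable, up to absolute constants, to the gradient of the Moreau envelope of the pooled loss.
The algorithm thus whitens the pooled design although no party ever forms it (P3).
\item \textbf{Recovery That Improves with Local Updates.}
With $m$ samples per client and $n=Nm$, the error per coefficient is at most of order
\[
\sqrt{\frac{\chi+\log d}{n}+\frac{\chi+m}{\beta Kd}},
\]
where $\chi$ measures how concentrated the hidden shifts are on single features (P2).
The shifts may have any strength, and the required sample size is linear in the sparsity.
\item \textbf{Matching Negative Results.}
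With one sample per client, the dependence on $K$ is sharp.
Recovery can also fail if the control variables are removed or if \eqref{eq:problem} is solved exactly.
\end{itemize}
TABLE \ref{tab:compare} places these results among related works.

\textbf{Notation.}
We write $[N]=\{1,\dots,N\}$, $e_j$ for a coordinate vector and $\mathbf 1$ for the all-ones vector.
The Euclidean and spectral norms are denoted by $\|\cdot\|$.
For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.
The $j$-th column of $X$ is $X_j$, the columns indexed by $J$ form $X_J$, and $X_{-j}$ omits column $j$.
Scalar functions act on symmetric matrices through their eigenvalues.
The constants $c,C>0$ may change between lines and depend only on $M$ in Assumption \ref{as:model}.

\section{The Model and the Algorithm}
This section states the assumptions and recalls the iteration.

\subsection{Problem Formulation}
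Client $i$ holds $X_{[i]}\in\mathbb{R}^{m\times d}$ and $y_{[i]}\in\mathbb{R}^m$.
Stacking them gives $X\in\mathbb{R}^{n\times d}$ and $y\in\mathbb{R}^n$.
Let $A_i=X_{[i]}\T X_{[i]}/m$ and $L=\max_i\|A_i\|$.

\begin{assumption}\label{as:ls}
The losses are $f_i(z)=\frac1{2m}\|X_{[i]}z-y_{[i]}\|^2$, and $h:\mathbb{R}^d\to\mathbb{R}$ is convex and coercive.
The local and global step sizes satisfy $0<\beta\le1/L$ and $0<\alpha\le\beta K$.
\end{assumption}
This suffices for convergence.
It leaves $K$ unrestricted and includes the choice $\alpha=\beta K$, a heuristic in \cite{fedcanon}.
The next two assumptions are used only for the statistical results.

\begin{assumption}\label{as:model}
The data satisfy
\begin{equation}\label{eq:model}
X=F+E,\qquad y=Xz^\star+\eta,
\end{equation}
where $F$ and $\eta$ are deterministic and $\|\eta\|^2\le n\nu^2$ with $\nu>0$.
The support $S$ of $z^\star$ has size $s\ge1$.
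The rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\succeq I/M$ and $\|\Sigma\|_\infty\le M$.
\end{assumption}
The unobserved matrix $F$ contains the feature shifts, and $\eta$ contains the label shifts and the noise.
They may be related in any way.
By conditioning, a random pair $(F,\eta)$ independent of $E$ is also covered.

\begin{assumption}\label{as:dense}
For all $j\in[d]$, $F_j\T(I+FF\T/d)^{-1}F_j\le\chi$.
\end{assumption}
This expresses that the shifts are spread over many features.
If $\Pi_F$ projects onto the row space of $F$, one can take $\chi=d\max_j\|\Pi_Fe_j\|^2$, regardless of the singular values of $F$.
For example, suppose that the clients draw from $q$ populations in arbitrary proportions, and that the population means span a uniformly random subspace.
Then $\chi=\mathcal O(q+\log d)$ with high probability.

\subsection{The FedCanon Algorithm}
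We use full participation and exact local gradients.
Starting from any $z^0$ and control variables with $\sum_ic_i^0=0$, round $t$ of FedCanon \cite{fedcanon} is
\begin{subequations}\label{eq:alg}
\begin{align}
x_i^{t,0}&=z^t,\quad x_i^{t,k+1}=x_i^{t,k}-\beta[\nabla f_i(x_i^{t,k})+c_i^t],\\
\Delta_i^{t+1}&=\frac{z^t-x_i^{t,K}}{\beta K},\quad \bar\Delta^{t+1}=\frac1N\sum_{i}\Delta_i^{t+1},\\
z^{t+1}&=\prox_{\alpha h}\{z^t-\alpha\bar\Delta^{t+1}\},\\
c_i^{t+1}&=c_i^t+\bar\Delta^{t+1}-\Delta_i^{t+1},
\end{align}
\end{subequations}
where $k=0,\dots,K-1$.
The relation $\sum_ic_i^t=0$ is preserved, and fixed points are always understood to satisfy it.
FedCanon II \cite{fedcanon} generates the same iterates, so all results apply to it too.

\section{Convergence and Recovery Analysis}
In this section, we identify the limit of \eqref{eq:alg} and then bound its distance from $z^\star$.
Set
\[
\tau=\beta K,\quad \gamma=n/\tau,\quad G=XX\T,\quad \Lambda=\gamma I+G,
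\]
and let $g_0$ be the smallest eigenvalue of $G$.
For $0\le\mu\le1/\beta$, define
\[
p(\mu)=\frac1K\sum_{k=0}^{K-1}(1-\beta\mu)^k,\quad
\pi(\mu)=\frac{1-(1-\beta\mu)^K/p(\mu)}{\tau\mu},
\]
with $\pi(0)=0$.
Let $D$ be block diagonal with blocks $D_i=\pi(X_{[i]}X_{[i]}\T/m)$, and put
\begin{equation}\label{eq:R}
\begin{aligned}
Z&=\Lambda^{-1/2}DG\Lambda^{-1/2},\\
R&=(\Lambda-DG)^{-1}=\Lambda^{-1/2}(I-Z)^{-1}\Lambda^{-1/2}.
\end{aligned}
\end{equation}
The following two lemmas are proved in Appendices \ref{app:Z} and \ref{app:fix}.

\begin{lemma}\label{lem:Z}
Suppose that Assumption \ref{as:ls} holds.
Then $|x\T Zx|\le\frac12\|x\|^2$ for all $x$, and
\[
\max\{\|D\|,\|Z\|^2\}\le\min\{1,\,m/(\tau g_0)\}.
\]
Hence $R$ exists, $\|(I-Z)^{-1}\|\le2$, and $x\T(I-Z)^{-1}x\ge\frac18\|x\|^2$.
\end{lemma}

\begin{lemma}\label{lem:fix}
Suppose that Assumption \ref{as:ls} holds.
Then \eqref{eq:alg} has a fixed point, and $\hat z$ is the model of a fixed point if and only if
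\begin{equation}\label{eq:fix}
\tau^{-1}X\T R\,(y-X\hat z)\in\partial h(\hat z).
\end{equation}
\end{lemma}

\begin{remark}
The optimality condition of \eqref{eq:problem} is \eqref{eq:fix} with $R$ replaced by $\gamma^{-1}I$.
By Lemma \ref{lem:Z}, the structural drift turns this into a matrix comparable to $(\gamma I+XX\T)^{-1}$, which damps the dominant directions of the pooled design.
The partition of the data enters only through $Z$.
Since $D$ and $G$ need not commute, the left-hand side of \eqref{eq:fix} is generally not a gradient.
\end{remark}

\subsection{Convergence for Any Number of Local Updates}
We measure the distance to a fixed point by a Lyapunov function of the kind used for ProxSkip \cite{proxskip} and for linear problems with fixed $K$ \cite{scafflsa}.
The local updates decrease it for every $K$, and the proximal mapping cannot increase it.
The details are in Appendix \ref{app:conv}.

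\begin{theorem}\label{thm:conv}
Suppose that Assumption \ref{as:ls} holds.
Then the iterates of \eqref{eq:alg} converge to a fixed point $(\hat z,\{\hat c_i\})$, and
\[
\frac1T\sum_{t=0}^{T-1}\frac{\|X(z^t-\hat z)\|^2}{n}\le\frac{V^0}{\beta T},
\]
where $V^t=\frac\tau\alpha\|z^t-\hat z\|^2+\frac{\tau^2}N\sum_i\|c_i^t-\hat c_i\|^2$.
\end{theorem}
The iterates therefore settle on a solution of \eqref{eq:fix}, with no restriction on $\beta KL$.
We next study this limit as an estimator.

\subsection{Recovery under Hidden Confounding}
For support recovery we need the usual incoherence condition \cite{wainwright}.
It is imposed only on $\Sigma$, so the covariance of the observed features may violate it.

\begin{assumption}\label{as:irr}
$\|\Sigma_{SS}^{-1}\|_\infty\le M$ and $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty\le1-1/M$.
\end{assumption}

The main step shows that, coordinate by coordinate, the left-hand side of \eqref{eq:fix} behaves like a multiple of $\Sigma(z^\star-\hat z)$, as if $F$ were absent.
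Because $R$ depends on $X$, we remove one feature at a time, in the spirit of \cite{elkaroui}.
We then apply the cone argument of \cite{brt} and the witness construction of \cite{wainwright}, with monotonicity in place of convexity.
The proof is in Appendix \ref{app:rec}.

\begin{theorem}\label{thm:rec}
Suppose that Assumptions \ref{as:ls}--\ref{as:dense} hold with $h=\kappa\|\cdot\|_1$, where $\kappa$ and $\tau=\beta K$ are deterministic.
Define
\[
\varepsilon^2=\frac{\chi+\log d}{n}+\frac{\chi+m}{\tau d},\qquad
\lambda=\kappa\Big(1+\frac{\tau d}{n}\Big).
\]
There is $C_0$, depending only on $M$, such that if
\begin{equation}\label{eq:cond}
d\ge C_0n,\qquad s\varepsilon^2\le1/C_0,\qquad \lambda\ge C_0\nu\varepsilon,
\end{equation}
then the following hold with probability at least $1-C/d$.

(a) Every solution $\hat z$ of \eqref{eq:fix} satisfies
\[
\|\hat z-z^\star\|\le C\sqrt s\,\lambda,\qquad \|\hat z-z^\star\|_1\le Cs\lambda.
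\]

(b) If Assumption \ref{as:irr} also holds, then $\hat z$ is unique, $\hat z_{S^c}=0$, and $\|\hat z-z^\star\|_\infty\le C\lambda$.
If moreover $\min_{j\in S}|z_j^\star|>C\lambda$, then $\operatorname{sign}(z^t)=\operatorname{sign}(z^\star)$ for all large $t$.
\end{theorem}

With $\lambda=C_0\nu\varepsilon$ and $\beta$ fixed, the bounds improve as $K$ grows.
If $\chi=\mathcal O(\log d)$ and $\beta K\ge n(\chi+m)/(d\log d)$, the $\ell_2$ error is $\mathcal O(\nu\sqrt{s\log d/n})$ as soon as $n\ge Cs\log d$.
These are the rate and the sample size of the Lasso without confounding.

\begin{remark}
The benefit appears only when $\beta KL$ is large, outside the range analyzed in \cite{fedcanon}.
Indeed, $L\ge cd/m$ with high probability, so $\beta KL\le1$ forces $\varepsilon\ge c$.
\end{remark}

\begin{remark}
Theorem \ref{thm:rec} has no lower bound on the strength of the confounders.
It also replaces the condition $s\log d=o(\sqrt n)$ of \cite{wangshah} by $s\log d\le cn$.
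In other respects our model is narrower than those of \cite{cevid,wangshah}: we need a linear link, Gaussian $E$, bounded $\|\Sigma\|_\infty$, Assumption \ref{as:dense} and $d\ge C_0n$.
\end{remark}

\section{Comparison on a Two-Population Example}
In this section, we compare FedCanon with the alternatives analytically.

\subsection{Setup}
Each client holds one sample and belongs to a hidden population $u_i\in\{\pm1\}$.
For $0<a\le1$ and $b>0$, let
\begin{equation}\label{eq:ex}
m=1,\ \ \Sigma=I,\ \ F=a\,u\mathbf 1\T,\ \ \eta=u,\ \ z^\star=-be_1 .
\end{equation}
The first feature lowers the label, while the population moves all features and the label in the same direction.
Assumptions \ref{as:model}--\ref{as:irr} hold with $M=\chi=\nu=s=1$.
Write $\ell=\sqrt{\log d/n}$.
Throughout this section, $d\ge C_1n$ and $n\ge C_1\log d$ for a large absolute constant $C_1$.

We compare with exact solvers of \eqref{eq:problem}, and with the \emph{uncorrected method}, which is \eqref{eq:alg} with all $c_i^t$ held at zero.
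We call $h$ \emph{sign-respecting} if $z_1<0$ implies $g_1\le0$ for all $g\in\partial h(z)$.
This covers the $\ell_1$ norm, the Minimax Concave Penalty (MCP) and the Smoothly Clipped Absolute Deviation (SCAD), with any parameters.

\subsection{Results}
The next two theorems are proved in Appendices \ref{app:exact} and \ref{app:sharp}.

\begin{theorem}\label{thm:exact}
In \eqref{eq:ex}, let $a\ge\sqrt\ell$ and $b\le a/8$.
With probability at least $1-C/d$, the following holds for all sign-respecting $h$, all $\alpha$ and $K$, and all $\beta\le1/L$.
Every stationary point $z$ of $\phi$, and every fixed point $z$ of the uncorrected method, satisfies
\[
z_1\ge0\qquad\text{or}\qquad\sum_{j\ge2}|z_j|\ge c/a .
\]
\end{theorem}

None of these points has the signs of $z^\star$.
For $a=1$ and $b=1/8$, their $\ell_1$ error is at least a constant.
For $a=\sqrt\ell$ and $b=a/8$, those with at most $n$ nonzero entries have $\ell_2$ error at least $c(n\log d)^{-1/4}$.
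In both cases, once $\ell$ is small, FedCanon with large $K$ recovers the signs and has error $\mathcal O(\ell)$ in both norms.

\begin{theorem}\label{thm:sharp}
In \eqref{eq:ex}, suppose that Assumption \ref{as:ls} holds with $h=\kappa\|\cdot\|_1$ and deterministic $\tau$, and let
\[
C_1\ell\le a\le\min\{1/C_1,(\tau d)^{-1/2}\},\qquad b\le a/C_1 .
\]
With probability at least $1-C/d$, there is no $\kappa>0$ for which a solution of \eqref{eq:fix} has the signs of $z^\star$.
\end{theorem}

To interpret this, take $\beta=1/(3d)$, which is admissible with high probability.
For $K\ge C$, Theorem \ref{thm:rec} recovers the signs for every $a$ once $b\ge C(K^{-1/2}+\ell)$.
For $K\le cn/\log d$, Theorem \ref{thm:sharp} with $a=K^{-1/2}/C_1$ shows failure whenever $b\le cK^{-1/2}$.
In the common range, the smallest coefficient that FedCanon detects for all $a$ therefore has order exactly $K^{-1/2}$.
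Reaching order $\ell$ takes $\Theta(n/\log d)$ local updates.

\section{Conclusion}
We identified the estimator computed by FedCanon on least-squares problems.
Local updates, zero-sum control variables and a server-only proximal mapping together whiten the pooled design.
When heterogeneity confounds features and labels, this lets FedCanon recover sparse models that every stationary point of its own objective misses.
With one sample per client, the number of local updates needed is determined up to constants.

Our statistical bounds concern the limit of the iteration, and we do not claim that their dependence on $m$ is optimal.
Stochastic gradients, partial participation and non-quadratic losses remain open.
In particular, we do not know whether this mechanism contributes to the accuracy of FedCanon on neural networks reported in \cite{fedcanon}.

\appendices

\section{Relationship with Other Algorithms}\label{app:rel}
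\subsubsection{Lava and Puffer}
The Moreau envelope $f_\tau(z)=\min_w\{f(z+w)+\|w\|^2/(2\tau)\}$ has gradient $\tau^{-1}X\T\Lambda^{-1}(Xz-y)$.
With $Z$ replaced by zero, \eqref{eq:fix} thus says that $\hat z$ minimizes $f_\tau+h$.
For the $\ell_1$ norm, this is the sparse part of Lava \cite{lava}.
If $g_0>0$ and $\tau\to\infty$, Lemma \ref{lem:Z} gives $R\to G^{-1}$, which is the Puffer weighting \cite{puffer}.

\subsubsection{The Uncorrected Method}
Each local step multiplies $\nabla f_i(x_i^{t,k})+c_i^t$ by $I-\beta A_i$.
Therefore
\begin{equation}\label{eq:Delta}
\Delta_i^{t+1}=P_i\,[\nabla f_i(z^t)+c_i^t],\qquad P_i=p(A_i).
\end{equation}
Without control variables, the server receives $\frac1N\sum_iP_i\nabla f_i$, so each client filters only its own data, as in \cite{charles}.
For $m=1$ this merely reweights the samples.
For $N=1$ the control variable vanishes, and \eqref{eq:alg} with $\alpha=\tau$ is a deterministic form of the truncated gradient method \cite{truncated}.

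\section{Technical Lemmas}
\begin{lemma}\label{lem:gauss}
Let $x>0$.

(i) \cite[Corollary 5.35]{vershynin} The singular values of a $k\times k'$ standard Gaussian matrix, $k\le k'$, lie within $\sqrt k+x$ of $\sqrt{k'}$ with probability at least $1-2e^{-x^2/2}$.

(ii) \cite[Lemma 1]{laurent} If $g$ is a standard Gaussian vector and $B\succeq0$, then $|g\T Bg-\tr B|\le2\|B\|_{\mathrm F}\sqrt x+2\|B\|x$ with probability at least $1-2e^{-x}$.

(iii) \cite[Theorem 1]{rwy} If $E'\in\mathbb{R}^{k\times d}$ has independent $\mathcal N(0,\Sigma)$ rows, then with probability at least $1-Ce^{-ck}$, all $v$ satisfy
\[
\frac{\|E'v\|}{\sqrt k}\ge\frac14\|\Sigma^{1/2}v\|-9\sqrt{\frac{\max_j\Sigma_{jj}\log d}{k}}\,\|v\|_1 .
\]
\end{lemma}

\begin{lemma}\label{lem:exist}
Let $x\T Bx>0$ for all $x\ne0$, and let $h$ be finite, convex and coercive.
For any $X$ and $y$, the inclusion $X\T B(y-Xz)\in\partial h(z)$ has a solution, and all solutions share the same $Xz$.
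\end{lemma}
\begin{proof}
Let $\Phi(z)=X\T B(Xz-y)$.
Then $\langle\Phi(z),z\rangle\ge-b_0$ for some $b_0$ and all $z$.
Let $\iota$ be the indicator function of a closed ball centered at $0$.
By Brouwer's theorem, $z\mapsto\prox_{h+\iota}\{z-\Phi(z)\}$ has a fixed point $z$.
The subgradient inequality at $0$ gives $h(z)\le h(0)+b_0$.
For a large ball, $z$ is therefore interior and solves the inclusion.
For two solutions, monotonicity of $\partial h$ gives $x\T Bx\le0$ with $x=X(z-z')$, so $x=0$.
\end{proof}

\section{Proof of Lemma \ref{lem:Z}}\label{app:Z}
For $0\le\mu\le1/\beta$,
\begin{equation}\label{eq:scalar}
\begin{gathered}
\max\{1/K,(1-\beta\mu)^K\}\le p(\mu)\le1,\\
(1-\beta\mu)^K+\tau\mu\,p(\mu)=1 .
\end{gathered}
\end{equation}
Dividing the identity by $p(\mu)$ gives
\begin{equation}\label{eq:pinv}
1/p(\mu)=1+\tau\mu\,(1-\pi(\mu)).
\end{equation}
By \eqref{eq:scalar}, $0\le\pi(\mu)\le1/(\tau\mu)$.
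By \eqref{eq:pinv}, $\pi(\mu)\le1$.
Thus both $\pi(\mu)$ and $\tau\mu\,\pi(\mu)^2$ are at most $\min\{1,1/(\tau\mu)\}$.

Put $\omega=\min\{1,m/(\tau g_0)\}$.
The eigenvalues of $X_{[i]}X_{[i]}\T/m$ lie in $[g_0/m,L]$, so $\|D\|\le\omega$ and $\|D_iX_{[i]}\|^2\le m\omega/\tau$.
Summing over the $N$ blocks yields $\|DX\|^2\le\gamma\omega$.
Consequently,
\begin{gather*}
\|Z\|\le\|\Lambda^{-1/2}\|\,\|DX\|\,\|X\T\Lambda^{-1/2}\|\le\sqrt\omega,\\
|v\T DGv|\le\sqrt\gamma\,\|v\|\,\|X\T v\|\le\tfrac12v\T\Lambda v .
\end{gather*}
Taking $v=\Lambda^{-1/2}x$ proves $|x\T Zx|\le\frac12\|x\|^2$.
For $x=(I-Z)x'$ we get $x\T x'\ge\frac12\|x'\|^2$, and hence $\frac12\|x'\|\le\|x\|\le2\|x'\|$.
The remaining claims follow. \hfill$\square$

\section{Proof of Lemma \ref{lem:fix}}\label{app:fix}
The control variables stay unchanged exactly when all $\Delta_i$ equal a common $\hat\Delta$.
By \eqref{eq:Delta}, this means $\hat c_i=P_i^{-1}\hat\Delta-\nabla f_i(\hat z)$.
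These vectors sum to zero exactly when
\[
\hat\Delta=H\nabla f(\hat z),\qquad H=\Big(\frac1N\sum_iP_i^{-1}\Big)^{-1}.
\]
By \eqref{eq:pinv}, $P_i^{-1}=I+\frac\tau mX_{[i]}\T(I-D_i)X_{[i]}$.
Averaging gives $H^{-1}=I+\gamma^{-1}X\T(I-D)X$, so
\[
H^{-1}X\T=\gamma^{-1}X\T(\Lambda-DG),\qquad HX\T=\gamma X\T R .
\]
Since $\nabla f(z)=X\T(Xz-y)/n$, we obtain $\hat\Delta=\tau^{-1}X\T R(X\hat z-y)$.
The model stays unchanged exactly when $-\hat\Delta\in\partial h(\hat z)$, which is \eqref{eq:fix}.
A solution exists by Lemmas \ref{lem:Z} and \ref{lem:exist}. \hfill$\square$

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
Take any fixed point, with $\hat\Delta$ as above, and define $V^t$ relative to it.
Let $\tilde z^t=z^t-\hat z$, $\tilde c_i^t=\tau(c_i^t-\hat c_i)$ and $U_i=(I-\beta A_i)^K$.
By \eqref{eq:Delta} and \eqref{eq:scalar},
\[
w_i:=\tilde z^t+\tilde c_i^t-\tau(\Delta_i^{t+1}-\hat\Delta)=U_i\tilde z^t+(I-P_i)\tilde c_i^t .
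\]
The average of the $w_i$ is $\bar w=\tilde z^t-\tau(\bar\Delta^{t+1}-\hat\Delta)$, and $\tilde c_i^{t+1}=w_i-\bar w$.
The matrices $U_i$ and $I-P_i$ commute, are positive semidefinite, and have sum at most $I$ by \eqref{eq:scalar}.
The Cauchy--Schwarz inequality in a common eigenbasis gives
\begin{equation}\label{eq:w}
\|w_i\|^2\le\langle\tilde z^t,U_i\tilde z^t\rangle+\langle\tilde c_i^t,(I-P_i)\tilde c_i^t\rangle .
\end{equation}

The arguments of the proximal mapping at round $t$ and at the fixed point differ by $(1-\frac\alpha\tau)\tilde z^t+\frac\alpha\tau\bar w$.
Set $\zeta^t=z^{t+1}-z^t+\alpha(\bar\Delta^{t+1}-\hat\Delta)$.
Firm nonexpansiveness and convexity of $\|\cdot\|^2$ yield
\[
\tfrac\tau\alpha\|\tilde z^{t+1}\|^2+\tfrac\tau\alpha\|\zeta^t\|^2\le(\tfrac\tau\alpha-1)\|\tilde z^t\|^2+\|\bar w\|^2 .
\]
Add $\frac1N\sum_i\|\tilde c_i^{t+1}\|^2=\frac1N\sum_i\|w_i\|^2-\|\bar w\|^2$.
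Then \eqref{eq:w}, $U_i\preceq I-\beta A_i$ and $P_i\succeq I/K$ give
\[
V^{t+1}\le V^t-\frac\beta n\|X\tilde z^t\|^2-\frac1{NK}\sum_i\|\tilde c_i^t\|^2-\frac\tau\alpha\|\zeta^t\|^2 .
\]
Telescoping proves the stated bound for every fixed point.
It also shows that the iterates are bounded and that $X\tilde z^t$, $\tilde c_i^t$ and $\zeta^t$ tend to zero.
By \eqref{eq:Delta}, $\bar\Delta^{t}\to\hat\Delta$, so $z^{t+1}-z^t\to0$.
The round map is continuous, so any cluster point is a fixed point.
Relative to that point, $V^t$ is non-increasing and tends to zero along a subsequence.
Hence the whole sequence converges. \hfill$\square$

\section{Proof of Theorem \ref{thm:rec}}\label{app:rec}
Let $\bar d=d+\gamma$, and define
\begin{gather*}
\tilde R=\frac{\bar d}nR,\quad\Theta=\frac{\bar d}n\Lambda^{-1},\quad
\Theta_j=\frac{\bar d}n(\Lambda-X_jX_j\T)^{-1},\\
Q=\frac1n(I+FF\T/\bar d)^{-1},\quad\|x\|_Q^2=x\T Qx,\quad\theta=\tr\Theta .
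\end{gather*}
Since $\lambda=\kappa\tau\bar d/n$, the inclusion \eqref{eq:fix} reads
\begin{equation}\label{eq:fix2}
X\T\tilde R(y-X\hat z)\in\lambda\,\partial\|\hat z\|_1 .
\end{equation}
The resolvent identity gives, for all $x$,
\begin{equation}\label{eq:SM}
\Theta_jx=\Theta x+(n/\bar d)\,(X_j\T\Theta x)\,\Theta_jX_j .
\end{equation}
Put $\delta=C_0^{-1/2}$.
By \eqref{eq:cond}, $\varepsilon\sqrt s\le\delta$, $\nu\varepsilon\le\delta\lambda$ and $n/\bar d\le\delta$.
The constants $c,C$ do not depend on $C_0$, which is chosen last.

\begin{lemma}\label{lem:design}
Suppose that Assumptions \ref{as:ls}--\ref{as:dense} hold.
Each of the following has probability at least $1-C/d$.

(a) If $d\ge16n$ and $\chi\le d/2$, then $g_0\ge cd$, $\|E\|^2\le Cd$, and for all $j$, all $x,x'$ and $B\in\{\tilde R,\Theta,\Theta_j\}$,
\begin{gather}
x\T Bx\ge c\|x\|_Q^2,\quad|x\T Bx'|\le C\|x\|_Q\|x'\|_Q,\label{eq:forms}\\
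|x\T(\tilde R-\Theta)x'|\le C\|Z\|\,\|x\|_Q\|x'\|_Q .\label{eq:asym}
\end{gather}

(b) Under \eqref{eq:cond}, in addition, $\|Z\|\le C\varepsilon$, $\|F_j\|_Q\le\varepsilon$, $\|X_j\|_Q\le C$, $c\le\theta\le C$, $\|X_Sv_S\|_Q\le C\|v_S\|$, and
\begin{equation}\label{eq:RE}
\|Xv\|_Q\ge c\|v\|\quad\text{whenever }\|v\|_1\le4\sqrt s\,\|v\| .
\end{equation}
\end{lemma}
\begin{proof}
(a) Lemma \ref{lem:gauss}(i) gives $\|E\|^2\le Cd$, so $G\preceq C(dI+FF\T)$.
For each $j$, let $O$ have $d-n-1$ orthonormal columns, all orthogonal to $e_j$ and to the rows of $F$.
By Lemma \ref{lem:gauss}(i) and a union bound,
\[
X_{-j}X_{-j}\T\succeq XOO\T X\T=EOO\T E\T\succeq cdI .
\]
It follows that $F_{-j}F_{-j}\T\preceq2X_{-j}X_{-j}\T+2EE\T\preceq CX_{-j}X_{-j}\T$.
Assumption \ref{as:dense} gives $F_jF_j\T\preceq\frac\chi d(dI+FF\T)$, and hence
\[
dI+FF\T\preceq2(dI+F_{-j}F_{-j}\T)\preceq CX_{-j}X_{-j}\T .
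\]
Adding $\gamma I$ and inverting yields $cQ\preceq\Theta\preceq\Theta_j\preceq CQ$.
The claims on $\tilde R=\Theta^{1/2}(I-Z)^{-1}\Theta^{1/2}$ follow from Lemma \ref{lem:Z} and $(I-Z)^{-1}-I=Z(I-Z)^{-1}$.

(b) Lemma \ref{lem:Z} gives $\|Z\|^2\le Cm/(\tau d)\le C\varepsilon^2$.
Also $\|F_j\|_Q^2\le\frac{\bar d}{d}\frac\chi n\le\varepsilon^2$, so $\|Fv\|_Q\le\varepsilon\|v\|_1$.
Since $n\ge C_0s\log d$, Lemma \ref{lem:gauss}(i) gives $\|E_j\|\le C\sqrt n$ for all $j$ and $\|E_S\|\le C\sqrt n$.
With $Q\preceq I/n$, this proves the upper bounds.

Next, Assumption \ref{as:dense} implies $\tr[FF\T(dI+FF\T)^{-1}]\le\chi$.
So at most $2\chi\le n/2$ eigenvalues of $FF\T$ exceed $d$.
The projector $\Pi$ onto the other eigenvectors is deterministic and satisfies $Q\succeq\Pi/(2n)$.
This gives $\theta\ge c$.
Lemma \ref{lem:gauss}(iii), applied in the range of $\Pi$, gives $\|Xv\|_Q\ge c\|v\|-C\varepsilon\|v\|_1$.
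For small $\delta$, this implies \eqref{eq:RE}.
\end{proof}

\begin{lemma}\label{lem:loo}
Under the hypotheses of Theorem \ref{thm:rec}, let $J$ be $\emptyset$ or $S$.
With probability at least $1-C/d$, the following holds.
Let $v$ be supported on $J$, set $r=\eta-Xv$ and $\psi=X\T\tilde Rr$, and suppose that $\psi_J\in\lambda\,\partial\|z_J^\star+v_J\|_1$.
Then
\[
\|\psi+\theta\Sigma v\|_\infty\le C\delta\,\Gamma,\qquad\Gamma:=\lambda+\|\psi\|_\infty+\|v\|_\infty .
\]
\end{lemma}
\begin{proof}
For $j\in[d]$, let $J'=J\setminus\{j\}$.
Let $v^{(j)}\in\mathbb{R}^{J'}$ and $r^{(j)}=\eta-X_{J'}v^{(j)}$ solve
\begin{equation}\label{eq:loo}
X_{J'}\T\Theta_jr^{(j)}\in\lambda\,\partial\|z^\star_{J'}+v^{(j)}\|_1 .
\end{equation}
This is the optimality condition of an almost surely strongly convex problem, so $r^{(j)}$ is a function of $E_{-j}$.
All deterministic estimates below are made on the event of Lemma \ref{lem:design}.

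\emph{Step 1: Residuals.}
Since $v\T\psi\ge-\lambda\sqrt s\|v\|$, the bounds \eqref{eq:forms} and \eqref{eq:RE} give $c\|v\|^2\le(C\nu+\lambda\sqrt s)\|v\|$.
Thus $\|r\|_Q\le C(\nu+\lambda\sqrt s)$.
The same argument applies to \eqref{eq:loo}.
Together with \eqref{eq:asym}, this gives
\begin{equation}\label{eq:res}
\varepsilon\|r\|_Q+\varepsilon\|r^{(j)}\|_Q+\|X\T\Theta r-\psi\|_\infty\le C\delta\lambda .
\end{equation}
Set $v_j^+=v_j+(n/\bar d)X_j\T\Theta r$.
Then $|v_j^+-v_j|\le C\delta\Gamma$.

\emph{Step 2: Stability.}
By \eqref{eq:SM},
\begin{equation}\label{eq:split}
\Theta_j(\eta-X_{J'}v_{J'})=\Theta r+v_j^+\Theta_jX_j .
\end{equation}
Therefore $X_{J'}\T\Theta_j(\eta-X_{J'}v_{J'})=\psi_{J'}+\zeta$, where
\[
\zeta=X_{J'}\T(\Theta-\tilde R)r+v_j^+X_{J'}\T\Theta_jX_j .
\]
Lemma \ref{lem:design} and \eqref{eq:res} give $\|\zeta\|\le C\Gamma$.
Subtract \eqref{eq:loo} and take the inner product with $v^{(j)}-v_{J'}$.
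Monotonicity of the subdifferential, \eqref{eq:forms} and \eqref{eq:RE} give
\begin{equation}\label{eq:stab}
\|v^{(j)}-v_{J'}\|\le C\Gamma .
\end{equation}

\emph{Step 3: Concentration.}
Let $\xi_j=E\Sigma^{-1}e_j$.
Its entries are independent $\mathcal N(0,\sigma_j^2)$ variables, where $\sigma_j^2=(\Sigma^{-1})_{jj}\in[1/M,M]$.
It is uncorrelated with $E_{-j}$, and hence independent of it.
Moreover, $X_j'=X_j-\xi_j/\sigma_j^2$ is a function of $E_{-j}$.

Condition on $E_{-j}$, apply the Gaussian tail bound and Lemma \ref{lem:gauss}(ii), and take a union bound.
With probability at least $1-C/d$, for all $j$ and all $x\in\{r^{(j)},X_j'\}\cup\{X_k:k\in J'\}$,
\begin{gather*}
\|\xi_j\|\le C\sqrt n,\qquad|\xi_j\T\Theta_jx|\le C\sqrt{\log d}\,\|\Theta_jx\|,\\
|\xi_j\T\Theta_j\xi_j/\sigma_j^2-\tr\Theta_j|\le C\sqrt{n\log d}\,\|\Theta_j\| .
\end{gather*}
By \eqref{eq:forms}, $\|\Theta_j\|\le C/n$ and $\|\Theta_jx\|\le C\|x\|_Q/\sqrt n$.
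Also $\|X_j'\|_Q\le C$.
The matrix $\Theta_j-\Theta$ has rank one and lies between $0$ and $\Theta_j$, so $|\tr\Theta_j-\theta|\le C/n$.
We conclude that
\begin{equation}\label{eq:conc}
\begin{gathered}
|\xi_j\T\Theta_jr^{(j)}|\le C\delta\lambda,\quad\|X_{J'}\T\Theta_j\xi_j\|\le C\varepsilon\sqrt s\le C\delta,\\
|\xi_j\T\Theta_jX_j-\theta|\le C\delta .
\end{gathered}
\end{equation}

\emph{Step 4: Conclusion.}
By \eqref{eq:split},
\[
\xi_j\T\Theta r=\xi_j\T\Theta_j\big[r^{(j)}+X_{J'}(v^{(j)}-v_{J'})-v_j^+X_j\big].
\]
Hence \eqref{eq:stab} and \eqref{eq:conc} give $|\xi_j\T\Theta r+\theta v_j|\le C\delta\Gamma$ for every $j$.
Finally,
\[
X\T\Theta r=F\T\Theta r+\Sigma\,(\xi_j\T\Theta r)_{j\in[d]} .
\]
Here $\|F\T\Theta r\|_\infty\le C\varepsilon\|r\|_Q$ and $\|\Sigma\|_\infty\le M$, so \eqref{eq:res} completes the proof.
\end{proof}

\emph{Proof of part (a).}
For small $\delta$, Lemma \ref{lem:loo} with $J=\emptyset$ gives $\|X\T\tilde R\eta\|_\infty\le\lambda/2$.
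Let $\hat z$ solve \eqref{eq:fix2} with subgradient $g$, and let $v=\hat z-z^\star$.
Then $g\T v\ge\|v_{S^c}\|_1-\|v_S\|_1$, so
\begin{align*}
c\|Xv\|_Q^2&\le v\T X\T\tilde RXv=v\T X\T\tilde R\eta-\lambda g\T v\\
&\le\tfrac32\lambda\|v_S\|_1-\tfrac12\lambda\|v_{S^c}\|_1 .
\end{align*}
It follows that $\|v\|_1\le4\|v_S\|_1\le4\sqrt s\|v\|$.
Now \eqref{eq:RE} gives $\|v\|\le C\sqrt s\lambda$, and hence $\|v\|_1\le Cs\lambda$.

\emph{Proof of part (b).}
By Lemma \ref{lem:exist} applied to $X_S$, there is a vector $v$ as in Lemma \ref{lem:loo} with $J=S$.
Let $w=\psi+\theta\Sigma v$.
Then
\begin{align*}
v_S&=\theta^{-1}\Sigma_{SS}^{-1}(w_S-\psi_S),\\
\psi_{S^c}&=w_{S^c}+\Sigma_{S^cS}\Sigma_{SS}^{-1}(\psi_S-w_S).
\end{align*}
Since $\|\psi_S\|_\infty\le\lambda$, Assumption \ref{as:irr} gives $\Gamma\le C\lambda+C\delta\Gamma$.
For small $\delta$, it follows that $\|v\|_\infty\le\Gamma\le C\lambda$ and
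\[
\|\psi_{S^c}\|_\infty\le(1-1/M+C\delta)\lambda<\lambda .
\]
Thus $\hat z=z^\star+v$ solves \eqref{eq:fix2}.
By Lemma \ref{lem:exist}, any other solution has the same fitted values and hence the same $\psi$.
It therefore vanishes outside $S$, and equals $\hat z$ by \eqref{eq:RE}.

For $j\notin S$, the proof of Theorem \ref{thm:conv} shows that $z_j^t-\alpha\bar\Delta_j^{t+1}\to\alpha\kappa\psi_j/\lambda$.
This limit is strictly below the threshold $\alpha\kappa$ in absolute value, so $z_j^t=0$ for all large $t$.
On $S$, the signs are eventually correct because $z^t\to\hat z$ and $\|v\|_\infty<\min_{j\in S}|z_j^\star|$. \hfill$\square$

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
Let $\mu_i=\|X_{[i]}\|^2$.
By Gaussian tails and Lemma \ref{lem:gauss}(ii), the following hold for all $i$ and $j$ with probability at least $1-C/d$:
\begin{gather*}
\mu_i=(1+a^2)d\,(1+\mathcal O(\ell)),\qquad\|X_j\|\le C\sqrt n,\\
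\tfrac1nX_1\T u=a+\mathcal O(\ell),\qquad\tfrac1nX_1\T X_j=a^2+1_{\{j=1\}}+\mathcal O(\ell).
\end{gather*}
In particular, $L\le3d$.

By \eqref{eq:Delta}, the direction $\bar\Delta$ of the uncorrected method is a positive multiple of $X\T W(Xz-y)$, where $W$ is diagonal with entries $p(\mu_i)/p(\mu_1)$.
On $[0,1/\beta]$, the function $p$ is non-increasing and $\mu p(\mu)$ is non-decreasing.
So $p(\mu_i)/p(\mu_1)$ lies between $1$ and $\mu_1/\mu_i$, and $\|W-I\|\le C\ell$ for all $\beta$ and $K$.
For stationary points of $\phi$, take $W=I$.
In both cases, inserting $W$ changes the normalized inner products above by $\mathcal O(\ell)$.

Suppose that $z_1<0$, and let $v=z-z^\star$, so that $v_1<b\le a/8$.
Since $h$ is sign-respecting, $X_1\T W(Xv-u)\ge0$.
We have $\ell\le a^2$ and $\ell\le a\sqrt\ell$, where $\ell$ is small.
Therefore
\[
\frac{3a}4\le\frac{X_1\T Wu}n\le\frac{X_1\T WXv}n\le\frac{3a}8+Ca^2\sum_{j\ge2}|z_j| ,
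\]
which proves the claim. \hfill$\square$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
We use the notation of Appendix \ref{app:rec}.
With probability at least $1-C/d$, Lemma \ref{lem:design}(a) holds and $\|X_1\|_Q\le C$.
Since $E_1$ is independent of $\Theta_1$, we may also assume $|E_1\T\Theta_1u|\le C\ell$.
These events do not involve $\kappa$.

Since $FF\T=a^2d\,uu\T$ and $a^2nd\le\gamma\le\bar d$, we have $\frac12\le\|u\|_Q^2\le1$.
By \eqref{eq:SM} and \eqref{eq:forms},
\[
X_1\T\Theta u=\frac{a\,u\T\Theta_1u+E_1\T\Theta_1u}{1+(n/\bar d)X_1\T\Theta_1X_1}\ge ca,
\]
because $\ell\le a/C_1$.
For this instance, Lemma \ref{lem:Z} and $\|G\|\le C(a^2nd+d)$ give
\[
\|Z\|\le\frac{\|D\|\,\|G\|}{\gamma}\le\frac{\|G\|}{ng_0}\le C\Big(a^2+\frac1n\Big)\le Ca^2 .
\]
As $a\le1/C_1$, it follows from \eqref{eq:asym} that $X_1\T\tilde Ru\ge ca$.

Suppose that a solution of \eqref{eq:fix2} has the signs of $z^\star$.
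Then it equals $z^\star+v_1e_1$ with $v_1<b$, and the first coordinate of \eqref{eq:fix2} reads
\[
X_1\T\tilde Ru-v_1X_1\T\tilde RX_1=-\lambda<0 .
\]
Since $0<X_1\T\tilde RX_1\le C$, this forces $ca<Cb$.
For large $C_1$, that contradicts $b\le a/C_1$. \hfill$\square$

\end{document}
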